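\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{parskip,fullpage,amsmath,amssymb,amsthm,bm,enumitem,algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate,1]{label=(\roman*)}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cE}{\mathcal E}
\newcommand{\bB}{\mathbb B}
\newcommand{\bP}{\mathbb P}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\FF}{\mathbb F}
\newcommand{\EE}{\mathbb E}
\newcommand{\W}{\mathrm W}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\title{Wasserstein Distributionally Robust Online Learning with\\ Multi-Sample Losses: The Dimension-Free Rate Is $T^{-1/5}$}
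\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online Wasserstein distributionally robust optimization (DRO) with a loss that depends on $H$ independent draws from the ambiguous distribution, as in ranking and multi-period planning. The loss is a maximum of $K$ Lipschitz concave pieces on a bounded set. For every Wasserstein order $1\le p\le 4$, we determine, up to logarithmic factors, the best convergence rate that holds in all data dimensions. It is $T^{-1/2}$ if $H=1$ or $K=1$, and it drops to $T^{-1/5}$ as soon as $H\ge2$ and $K\ge2$. The online best-response algorithm of Chen, Fattahi and Shafiee attains this rate, and no method can do better. For $p>4$, the same algorithm has a dimension-free rate faster than $T^{-1/6}$.
\end{abstract}

\section{Introduction}

Many decisions are judged on several random draws at once. A ranking rule is scored on pairs of items, the Gini risk of a portfolio compares two independent returns, and an order plan is charged for a sequence of demands. In each case, a decision $x\in\cX\subseteq\RR^n$ incurs a \emph{multi-sample loss} $\ell(x,\bm z)$, where $\bm z=(z_1,\dots,z_H)$ consists of independent draws from an unknown distribution $\bP^\star$ on $\cZ\subseteq\RR^m$. Standard statistical learning is the case $H=1$.

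Wasserstein DRO protects the decision against a shift of $\bP^\star$. Let $\W_p$ be the $p$-Wasserstein distance induced by the Euclidean norm, and for $\rho>0$ let $\bB^p_\rho(\bP)$ be the set of distributions $\bQ$ on $\cZ$ with $\W_p^p(\bQ,\bP)\le\rho$. The robust problem is
\begin{align}
\label{eq:WDRO}
\min_{x\in\cX}\ \max_{\bQ\in\bB^p_\rho(\bP^\star)}\big\{f(x,\bQ):=\EE_{\bm z\sim\bQ^{\otimes H}}[\ell(x,\bm z)]\big\}.
\end{align}

For $H=1$, Chen, Fattahi and Shafiee \cite{CFS} showed that \eqref{eq:WDRO} can be solved from a stream of $T$ observations, with one subgradient step per observation, when the loss is a maximum of convex-concave pieces. Their analysis passes through the Wasserstein distance between the empirical distribution and $\bP^\star$. The resulting rate is $T^{-\min\{1/m,\,1/(2p)\}}$ up to logarithms, which says little when $m$ is large.

Their algorithm works directly with distributions, so it makes sense for every $H$. The known ways of removing the dimension from such rates do not. They rely on duality, which for $H=1$ writes the worst case as an expectation under the center of the ball, up to one scalar multiplier \cite{BM}. For $H\ge2$, the function $f(x,\cdot)$ is a polynomial that need not be concave. An adversary who sees the sample can then coordinate its perturbations of different observations in ways that do not extend to the population. We therefore ask:
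\begin{quote}
\emph{Can a learner approach the robust optimum \eqref{eq:WDRO} at a rate that does not depend on the dimension of the data, and what is the best such rate?}
\end{quote}

\subsection{Summary of Contributions}

We keep the algorithm and the piecewise structure of \cite{CFS}. We assume that $\cZ$ is bounded and that the $K$ pieces are Lipschitz.

\begin{enumerate}[label=$\diamond$]
\item For $1\le p\le4$ and every fixed $H$, the algorithm converges at rate $T^{-1/5}$ up to logarithms (Theorem~\ref{thm:upper}). The bound does not depend on $m$, $\rho$ or $\bP^\star$, and $K$ enters only through its logarithm. The exponent improves to $1/2$ if $H=1$ or $K=1$. For $p>4$, we obtain the exponent $p/(6p-4)>1/6$.
\item No method, online or offline, has a dimension-free rate faster than $T^{-1/5}$, even for a scalar decision and $H=K=2$ (Theorem~\ref{thm:lower}). This determines the minimax exponent for all $H$ and $K$ when $p\le4$ (Corollary~\ref{cor:minimax}).
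\end{enumerate}

To our knowledge, no dimension-free rate was previously known for this class when $H\ge2$. We leave open the exact exponent for $p>4$. Unlike \cite{CFS}, we do not treat unbounded supports.

\subsection{Related Work}

\paragraph{Statistical Guarantees for Wasserstein DRO.}
Piecewise concave losses and guarantees based on measure concentration go back to \cite{MEK}. For $H=1$, duality gives rates whose exponent is free of the dimension \cite{LR,Gao,BS}. Problem \eqref{eq:WDRO} with $H\ge2$ is studied in \cite{KFTSL}, which develops convex relaxations for a given center. Related worst-case problems arise in stochastic simulation \cite{GL}.

\paragraph{Subsampling of Dense Problems.}
The inner problem in \eqref{eq:WDRO} resembles a dense constraint satisfaction problem in which each observation receives its perturbation as a label. The value of such a problem can be estimated from a random subproblem \cite{AFKK,BHHS,AIM}, and the optimal rate $T^{-1/2}$ for a fixed label set was obtained recently \cite{BK,BW}. The closest result to ours is that of Blanc and Valiant \cite{BV}, who compare adversaries that perturb a sample with adversaries that perturb the population, under a cost budget. These general bounds grow with the number of labels. Discretizing $\cZ$ takes exponentially many labels, so they give bounds that grow polynomially with $m$.

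\paragraph{Techniques.}
We borrow several ideas: encoding a vector by the updates of an online algorithm \cite{Zhang}, restarting a subgradient method under a growth condition \cite{HK}, estimating best responses from a few sampled labels \cite{AIM}, and offsetting an empirical process by a negative term \cite{LRS}. The lower bound combines a two-player game in the sense of \cite{AIM}, a Freivalds-type check of matrix-vector products, and convex penalties on codewords as in \cite{Feldman}.

\subsection{Notation and Outline}

Throughout, $\|\cdot\|$ is the Euclidean norm, $[N]=\{1,\dots,N\}$, and $\Pi_A$ is the projection onto a closed convex set $A$. We write $\ip{g}{\mu}$ for the integral of a function $g$ against a signed measure $\mu$. The observations $\hat z_1,\hat z_2,\dots$ are i.i.d.\ with law $\bP^\star$, and $\hat\bP_t$ is the empirical distribution of the first $t$. Unless stated otherwise, $C$ is a constant that depends only on $H$ and $p$ and may change from line to line.

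Section~\ref{sec:setup} states the assumptions and the algorithm. Section~\ref{sec:upper} gives the convergence rate, and Section~\ref{sec:lower} shows that it is optimal. The proofs are in the appendix.

\section{Problem Setup}
\label{sec:setup}

Fix $p\in[1,\infty)$, $\rho>0$ and integers $H,K\ge1$.

\begin{assumption}[Regularity]
\label{asp:reg}
The sets $\cX\subseteq\RR^n$ and $\cZ\subseteq\RR^m$ are nonempty, compact and convex, with diameters at most $D_\cX>0$ and $D_\cZ>0$.
\end{assumption}

\begin{assumption}[Piecewise Structure]
\label{asp:pieces}
We have $\ell=\max_{k\in[K]}\ell_k$. Each $\ell_k:\cX\times\cZ^H\to\RR$ is convex and $G_\cX$-Lipschitz in $x$, and concave and $G_\cZ$-Lipschitz in $\bm z$, where $G_\cX,G_\cZ>0$.
\end{assumption}

The ranking loss $\max\{0,1-x^\top(z_1-z_2)\}$ and the Gini loss $|x^\top(z_1-z_2)|$ have $H=K=2$. The holding and backlog cost of an $H$-period order plan for $m$ products has $K\le2^{mH}$ affine pieces.

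We denote the worst-case loss around a center $\bP$ by
\[
V(x,\bP):=\max_{\bQ\in\bB^p_\rho(\bP)}f(x,\bQ).
\]
The maximum is attained because the ball is weakly compact and $f(x,\cdot)$ is weakly continuous.

\begin{assumption}[Wasserstein Oracle]
\label{asp:oracle}
Given $x$, an empirical distribution $\bP$ and a tolerance $\delta>0$, an oracle returns $\bQ\in\bB^p_\rho(\bP)$ with $f(x,\bQ)\ge V(x,\bP)-\delta$.
\end{assumption}

An efficient oracle for $H=1$ is given in \cite{CFS2}. For $K=1$, Jensen's inequality reduces the oracle to a finite convex program. In general the oracle solves a nonconvex problem, and we make no claim about its running time. Algorithm~\ref{alg} is the method of \cite{CFS}, applied to the objective in \eqref{eq:WDRO}.

\begin{algorithm}[ht]
\caption{\texttt{Online Distributional Best-Response} \cite{CFS}}
\label{alg}
\begin{algorithmic}
\REQUIRE $x_1\in\cX$ and a tolerance $\delta>0$
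\FOR{$t=1,\dots,T$}
\STATE Observe $\hat z_t$, and let $\bQ_t$ be the oracle's answer for $x_t$ and $\hat\bP_t$.
\STATE Take a subgradient $g_t$ of $f(\cdot,\bQ_t)$ at $x_t$ with $\|g_t\|\le G_\cX$.
\STATE Set $x_{t+1}=\Pi_\cX\big(x_t-\frac{D_\cX}{G_\cX\sqrt t}\,g_t\big)$.
\ENDFOR
\ENSURE $\bar x_T=\frac1T\sum_{t=1}^Tx_t$
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
\label{sec:upper}

We measure a decision by $\Gap(x):=V(x,\bP^\star)-\min_{x'\in\cX}V(x',\bP^\star)$. The decomposition in \cite{CFS} does not need $f$ to be linear in $\bQ$, and we use it in the following form.

\begin{lemma}
\label{lem:decomp}
Under Assumptions~\ref{asp:reg}--\ref{asp:oracle},
\[
\Gap(\bar x_T)\le\frac{3G_\cX D_\cX}{2\sqrt T}+\frac2T\sum_{t=1}^T\sup_{x\in\cX}\big|V(x,\hat\bP_t)-V(x,\bP^\star)\big|+\delta.
\]
\end{lemma}

One observation changes $V(x,\hat\bP_t)$ by $O(1/t)$, so this quantity concentrates around its mean. The difficulty is its bias. Define
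\[
\beta:=\min\Big\{\frac15,\ \frac p{6p-4}\Big\},
\qquad
\cE_N:=\begin{cases}N^{-1/2}&\text{if }H=1\text{ or }K=1,\\ \log^3(eKN)\,N^{-\beta}&\text{otherwise.}\end{cases}
\]
Note that $\beta=1/5$ for $p\le4$ and that $\beta>1/6$ for all $p$.

\begin{proposition}
\label{prop:bias}
Under Assumptions~\ref{asp:reg} and~\ref{asp:pieces}, for every $x\in\cX$ and $N\ge1$,
\[
\big|\EE[V(x,\hat\bP_N)]-V(x,\bP^\star)\big|\le C\,G_\cZ D_\cZ\,\cE_N .
\]
\end{proposition}

The proof extends a worst-case perturbation of $N$ observations to $2N$ observations, losing about $\eps$ in value. We first reconstruct the perturbation by a stochastic subgradient method. This describes each perturbed point by at most about $\eps^{-2}$ indices of active pieces, whatever the dimension. A fixed-point argument then perturbs the new observations as best responses to a single linearized loss. That loss can be estimated from about $\eps^{-3}$ perturbed points, so it has a description of length about $\eps^{-5}$.

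A direct union bound over these descriptions would need $\eps^{-7}$ observations. The transport cost removes the extra factor. If the budget has a low price, then all observations have nearly the same best-response value, and there is little to overfit. If it has a high price, then convexity of the cost pins down the perturbation, and the description becomes shorter.

\begin{theorem}
\label{thm:upper}
Let Assumptions~\ref{asp:reg}--\ref{asp:oracle} hold, and fix $T\ge1$ and $\tau\in(0,1)$. With probability at least $1-\tau$, the output of Algorithm~\ref{alg} satisfies
\[
\Gap(\bar x_T)\le\frac{6G_\cX D_\cX}{\sqrt T}+C\,G_\cZ D_\cZ\left(\cE_T+\sqrt{\frac{n\log(2T/\tau)}T}\right)+\delta,
\]
where $C$ depends only on $H$ and $p$.
\end{theorem}

The data dimension $m$ does not appear. The decision dimension $n$ enters only the term of order $T^{-1/2}$, as it does in \cite{CFS}.

\section{Lower Bound}
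\label{sec:lower}

The next theorem shows that the exponent $1/5$ is a property of the problem. The learner may store all observations and use unlimited computation.

\begin{theorem}
\label{thm:lower}
There are absolute constants $c_1,c_2>0$ with the following property. Let $p\ge1$, $H\ge2$, $T\ge1$, $0<\rho^{1/p}\le c_1$ and $m\ge c_2T^{2/5}$. There are a set $\cZ\subseteq\RR^m$ and a loss satisfying Assumptions~\ref{asp:reg} and~\ref{asp:pieces} with $K=2$, $\cX=[0,1]$ and $G_\cX=G_\cZ=D_\cZ=1$, such that every possibly randomized decision $\hat x$ based on $T$ observations has
\[
\sup_{\bP^\star}\ \EE[\Gap(\hat x)]\ge c_1\,\rho^{1/p}\,T^{-1/5}.
\]
\end{theorem}

In the construction, two pieces suffice to reward the adversary by an amount $\eps$ for committing each point to one of $2^{2L}$ codewords, where $L\asymp\eps^{-2}$. Pairwise penalties force the codewords within a group of points to agree with a common $L\times L$ binary matrix. The reward is large enough to sustain about $1/\eps$ groups. The adversary thus controls about $L^2/\eps\asymp\eps^{-5}$ bits, and it can fit that many observations. The pieces are polyhedral. Mollifying them makes them differentiable, as assumed in \cite{CFS}, and changes all values by an arbitrarily small amount.

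\begin{corollary}
\label{cor:minimax}
Fix $n,H,K$, an order $p\in[1,4]$ and a radius with $0<\rho^{1/p}\le c_1$. Consider the minimax expected gap $\inf_{\hat x}\sup_{\bP^\star}\EE[\Gap(\hat x)]$. Its supremum over all dimensions $m$ and all problems satisfying Assumptions~\ref{asp:reg} and~\ref{asp:pieces} with $G_\cX=D_\cX=G_\cZ=D_\cZ=1$ is, up to factors polylogarithmic in $T$, of order
\[
T^{-1/2}\quad\text{if }\min\{H,K\}=1,\qquad\qquad T^{-1/5}\quad\text{if }\min\{H,K\}\ge2.
\]
Algorithm~\ref{alg} attains both rates.
\end{corollary}

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:decomp}}
Let $x^\star$ solve \eqref{eq:WDRO}, and let $e_t$ be the $t$-th supremum in the statement. Then $V(x_t,\bP^\star)\le f(x_t,\bQ_t)+\delta+e_t$ and $f(x^\star,\bQ_t)\le V(x^\star,\bP^\star)+e_t$. Since $V(\cdot,\bP^\star)$ is convex,
\[
\Gap(\bar x_T)\le\frac1T\sum_{t=1}^T\big(f(x_t,\bQ_t)-f(x^\star,\bQ_t)+2e_t\big)+\delta .
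\]
With our step sizes, online subgradient descent has regret at most $\frac32G_\cX D_\cX\sqrt T$ on every sequence of convex $G_\cX$-Lipschitz functions \cite[Theorem~3.1]{Hazan}. \qed

\subsection{Proof of Proposition~\ref{prop:bias}}
We fix $x$ and drop it from the notation. Divide $z$ by $D_\cZ$, divide $\rho$ by $D_\cZ^p$, divide the loss by $\sqrt H\,G_\cZ D_\cZ$, and add a constant to it. We may then assume that $\cZ$ has diameter at most $1$, that $0\le\ell\le1$, and that each $\ell_k$ is $1$-Lipschitz and varies by at most $1$ over $\cZ^H$. Each $\ell_k$ extends to a concave $1$-Lipschitz function on $\RR^{mH}$. We can therefore fix supergradients $\nabla\ell_k(\bm z)$ of norm at most $1$, with blocks $\nabla_h\ell_k(\bm z)$ for $h\in[H]$. We set $\nabla\ell_0:=0$.

We use two lemmas. The first collects the elementary facts.

\begin{lemma}
\label{lem:basic}~
\begin{enumerate}
\item $|V(\bP)-V(\bP')|\le H\,\W_p(\bP,\bP')$ for all $\bP$ and $\bP'$.
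\item Changing one observation changes $V(\hat\bP_N)$ by at most $H/N$.
\item $V(\bP^\star)\le\EE[V(\hat\bP_N)]+C/\sqrt N$.
\item If $H=1$ or $K=1$, then $\EE[V(\hat\bP_N)]\le V(\bP^\star)+C/\sqrt N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $r=\rho^{1/p}$, $w=\W_p(\bP,\bP')$ and $\bQ\in\bB^p_\rho(\bP)$. Couple $z'\sim\bP'$ and $a\sim\bQ$ at $L^p$ distance at most $r+w$. The point $z'+\frac r{r+w}(a-z')\in\cZ$ is within $L^p$ distance $r$ of $z'$ and $w$ of $a$. Hence $V(\bP')\ge f(\bQ)-Hw$, and the claim follows by symmetry.

(ii) Keep the perturbations of the other observations and leave the new one in place. This is feasible and changes $\bQ$ by at most $1/N$ in total variation.

(iii) Draw i.i.d.\ pairs $(\hat z_i,a_i)$ from an optimal transport plan for $V(\bP^\star)$, and let $c_i=\|a_i-\hat z_i\|^p$. The empirical distribution of the $a_i$ has expected value of $f$ at least $V(\bP^\star)-H^2/N$. Let $D=\sup_t|\frac1N\#\{i:c_i>t\}-\Pr(c_1>t)|$. The Dvoretzky--Kiefer--Wolfowitz inequality gives $\EE[D]\le C/\sqrt N$. Reset $a_i=\hat z_i$ for the $\lceil ND\rceil$ largest $c_i$. For every $t\ge0$, the fraction of costs above $t$ is now at most $\Pr(c_1>t)$, so the average cost is at most $\rho$. The reset changes $f$ by at most $H(D+1/N)$.

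(iv) If $H=1$, the expectation of an optimal plan for $\hat\bP_N$ is a feasible plan for $\bP^\star$ with value $\EE[V(\hat\bP_N)]$. Now let $K=1$ and, without loss of generality, $N\ge H\ge2$. By Jensen's inequality, some optimal plan moves each $\hat z_i$ to a single point $a_i$. Selecting it measurably after a random permutation of the sample makes the pairs $(\hat z_i,a_i)$ exchangeable. Let $\bar a(\hat z_1)=\EE[a_1\mid\hat z_1]$. Its law lies in $\bB^p_\rho(\bP^\star)$, again by Jensen's inequality.

Take $M=\lfloor(N-1)/(H-1)\rfloor$ disjoint subsets $A$ of $\{2,\dots,N\}$ of size $H-1$. The variables $\EE[a_1\mid\hat z_1,\hat z_A]-\bar a(\hat z_1)$ have equal norms and are projections of $a_1-\bar a(\hat z_1)$ onto mutually orthogonal subspaces of $L^2$. Each thus has second moment at most $1/M$. Conditioning on $\hat z_1,\dots,\hat z_H$ and using concavity gives
\[
\EE[V(\hat\bP_N)]-\frac{H^2}N\le\EE[\ell(a_1,\dots,a_H)]\le\EE[\ell(\bar a(\hat z_1),\dots,\bar a(\hat z_H))]+\frac H{\sqrt M}\le V(\bP^\star)+\frac C{\sqrt N}.\qedhere
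\]
\end{proof}

The second lemma is the main part of the argument.

\begin{lemma}
\label{lem:double}
Let $H\ge2$ and $\Lambda=\log(eKN)$. Then $\EE[V(\hat\bP_N)]-\EE[V(\hat\bP_{2N})]\le C\Lambda^3N^{-\beta}$.
\end{lemma}

\begin{proof}
Let $C_0\ge1$ be a constant, fixed in Step~6. The constants $C$ in Steps 1--6 do not depend on it. Let $J$ be the largest integer with $N\ge C_0\Lambda^32^{J/\beta}$. The claim is trivial unless $J\ge1$. Put $\eps_j=2^{-j}$ and $\eps=\eps_J$. Since $J\le\Lambda$ and $3\beta\le1$, it suffices to bound the difference by $CJ^2\eps$.

If $\rho\ge1$, then $V$ is constant. If $\rho\le\eps^p$, then $f(\bP)\le V(\bP)\le f(\bP)+H\eps$ for every $\bP$, and the difference is at most $H\eps+H^2/N$. We therefore assume $\eps^p<\rho<1$.

Condition on $\hat z_1,\dots,\hat z_{2N}$. Form a set $I$ by choosing one index from each pair $\{i,N+i\}$ with a fair coin, and let $I'=[2N]\setminus I$. We write $\bP_I$ and $\bP_{I'}$ both for the uniform distributions on these index sets and for the corresponding empirical distributions. Unconditionally, $\bP_I$ has the law of $\hat\bP_N$. It is thus enough to show that, with probability at least $1-1/N$ over the coins,
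\begin{align}
\label{eq:goal}
V(\bP_I)-V(\hat\bP_{2N})\le CJ^2\eps .
\end{align}
Steps 1--5 hold for every $I$.

\paragraph{Step 1 (A perturbation with unused budget):}
Take an optimal plan for $V(\bP_I)$, and partition $\cZ$ into finitely many cells of diameter at most $\eps/H$. Let $\Omega$ be the finite probability space of pairs $\omega=(\text{source index},\text{target cell})$ of positive mass. Write $i(\omega)$ for the source index and $z(\omega)=\hat z_{i(\omega)}$. For $b:\Omega\to\cZ$, define
\[
\Phi(b)=\EE[\ell(b(\bm\omega))],\qquad\cost(b)=\EE\|b(\omega)-z(\omega)\|^p,
\]
where $\bm\omega=(\omega_1,\dots,\omega_H)$ has independent entries and $b$ acts entrywise. The conditional mean $a_0(\omega)$ of the target satisfies $\cost(a_0)\le\rho$ and $\Phi(a_0)\ge V(\bP_I)-\eps$.

Let $a$ maximize $\Phi(b)+\eps\log(1-\cost(b)/\rho)$ over all $b$ with $\cost(b)<\rho$, and let $\gamma=\rho-\cost(a)$. Comparing $a$ with $(1-\eps)a_0+\eps z$ gives
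\[
\Phi(a)+\eps\log(\gamma/\rho)\ge V(\bP_I)-(H+1)\eps+\eps\log\eps.
\]
Since $\gamma\le\rho$ and $\Phi(a)\le V(\bP_I)$, it follows that
\begin{align}
\label{eq:near}
\Phi(a)\ge V(\bP_I)-CJ\eps\qquad\text{and}\qquad\gamma\ge2\zeta,\quad\text{where }\zeta:=1/\lceil2e^{H+1}\eps^{-p-1}\rceil .
\end{align}
Define $r(\omega)\in[0,1]$ by letting $r(\omega)^p$ be $\|a(\omega)-z(\omega)\|^p$ rounded up to a multiple of $\zeta$. Call $b$ \emph{admissible} if $b(\omega)\in\cZ_\omega:=\{y\in\cZ:\|y-z(\omega)\|\le r(\omega)\}$ for all $\omega$. Both $a$ and $z$ are admissible, and every admissible map has cost at most $\rho-\gamma/2$.

Let $k(\bm\omega)$ be an active piece at $a(\bm\omega)$, and set
\[
F(b)=\EE\big[\big(\ell(a(\bm\omega))-\ell_{k(\bm\omega)}(b(\bm\omega))\big)_+\big].
\]
The function $F$ is convex, $F(a)=0$, $F\le1$, and $\Phi(b)\ge\Phi(a)-F(b)$. With $\bar p=\max\{p,2\}$, we claim that every admissible $b$ satisfies
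\begin{align}
\label{eq:growth}
\EE\|a-b\|^{\bar p}\le2^{\bar p}\,\gamma\,\big(1+F(b)/\eps\big).
\end{align}
Indeed, the parallelogram law gives $\|\frac{a+b}2-z\|^2\le r^2-\frac14\|a-b\|^2$ pointwise. For $0\le v\le r^2\le1$, we have $(r^2-v)^{p/2}\le r^p-\frac12v^{\bar p/2}$. This follows from concavity of $t^{p/2}$ if $p\le2$, and from its superadditivity if $p\ge2$. Hence $\cost(\frac{a+b}2)\le\cost(a)+\zeta-D$, where $D=2^{-\bar p-1}\EE\|a-b\|^{\bar p}$. Compare $a$ with $a+\frac t2(b-a)$ for $t\in(0,1]$. Optimality of $a$ and convexity of $F$ and of the cost give
\[
-\tfrac t2F(b)+\eps\log\big(1+t(D-\zeta)/\gamma\big)\le0.
\]
Letting $t\downarrow0$ yields $D\le\zeta+\gamma F(b)/(2\eps)$, which implies \eqref{eq:growth}.

\paragraph{Step 2 (Reconstructing the perturbation):}
Let $\bar\gamma=\max\{\gamma,\eps\}$, and let $L$ be the smallest power of two with $L\ge\bar\gamma^{2/\bar p}\eps^{-2}$. Then $\eps^{-1}\le L\le\eps^{-2}$. Since $\eps\le\bar\gamma\le1$, the definitions of $\beta$ and $J$ give
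\begin{align}
\label{eq:L}
\frac{L^2}{\eps\bar\gamma}\le4\,\bar\gamma^{4/\bar p-1}\eps^{-5}\le4\,\eps^{-1/\beta}\le\frac{4N}{C_0\Lambda^3}.
\end{align}
We construct admissible maps $b^0=z,b^1,\dots,b^J$ with $F(b^j)\le\eps_j$. This holds for $j=0$. Stage $j\ge1$ starts from $b^{j-1}$ and performs $n_j=12H^2L\eps/\eps_j$ steps of the following form.

Let $b$ be the current map. Draw $H$ independent elements of $\Omega$, called \emph{pivots}. For $\omega\in\Omega$ and $h\in[H]$, let $\bm\omega^h$ be the tuple of pivots with its $h$-th entry replaced by $\omega$. Define the \emph{symbol} $k_h(\omega)$ to be $k(\bm\omega^h)$ if $\ell_{k(\bm\omega^h)}(b(\bm\omega^h))<\ell(a(\bm\omega^h))$, and $0$ otherwise. Update all $\omega$ simultaneously by
\begin{align}
\label{eq:sgd}
b(\omega)\leftarrow\Pi_{\cZ_\omega}\Big(b(\omega)+\frac{\eps_j}{H^2}\sum_{h=1}^H\nabla_h\ell_{k_h(\omega)}(b(\bm\omega^h))\Big).
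\end{align}
Let $b^j$ be the average of the $n_j$ maps at which these steps are taken.

The sum in \eqref{eq:sgd} has norm at most $H$. Its expectation over the pivots is the negative of a subgradient of $F$ at $b$ in $L^2(\Omega;\RR^m)$. Thus \eqref{eq:sgd} is a projected stochastic subgradient step on the admissible set. By \eqref{eq:growth} and $F(b^{j-1})\le2\eps_j$,
\[
\EE\|a-b^{j-1}\|^2\le4(3\gamma\eps_j/\eps)^{2/\bar p}\le12L\eps\eps_j .
\]
The usual telescoping bound, with comparator $a$ and step size $\eps_j/H^2$, shows that the expectation of $F(b^j)$ over the pivots is at most
\[
\frac{12L\eps\eps_j}{2n_j\eps_j/H^2}+\frac{\eps_j}2=\eps_j .
\]
We fix pivots for which $F(b^j)\le\eps_j$.

\paragraph{Step 3 (Labels and dictionaries):}
The \emph{label} of $\omega$ consists of $i(\omega)$, $r(\omega)$ and all its symbols. Let $\Sigma$ be the set of all formal labels. Such a label has an index in $[2N]$, a radius in $[0,1]$ whose $p$-th power is a multiple of $\zeta$, and $H$ symbols in $\{0,\dots,K\}$ for each step. A \emph{dictionary} assigns $H$ labels to each step.

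Given any dictionary, we can run \eqref{eq:sgd} simultaneously for all $\sigma\in\Sigma$. Each label supplies its own starting point, projection set and symbols, and the dictionary supplies the pivots. This defines points $b^j(\sigma)\in\cZ$ without reference to $I$, $\Omega$ or $a$. For the dictionary formed by the labels of our pivots, it reproduces Step~2.

The points $b^0(\sigma),\dots,b^j(\sigma)$ depend on $\sigma$ only through its \emph{$j$-prefix}, which consists of the index, the radius and the symbols of the first $j$ stages. Since $L\eps\ge1$ and $\log(1/\zeta)\le C\Lambda$, for each $L$ we have
\begin{align}
\label{eq:count}
\log\#\{j\text{-prefixes}\}\le C\Lambda L\eps/\eps_j,\qquad\log|\Sigma|\le C\Lambda L,\qquad\log\#\{\text{dictionaries}\}\le C\Lambda L^2 .
\end{align}
Let $c(i,\sigma)=\|\hat z_i-b^J(\sigma)\|^p\in[0,1]$. For every $i$, a label with index $i$ and radius $0$ has $c(i,\sigma)=0$.

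On $\Sigma^H$, define $\ell^j(\bm\sigma)=\ell(b^j(\bm\sigma))$, $d_0=\ell^0$, $d_j=\ell^j-\ell^{j-1}$ for $j\ge1$, and
\[
\pi=\sum_{j=0}^J\frac\eps{\eps_j}|d_j|\in[0,2],\qquad u=\ell^J-\pi\in[-2,1].
\]
Let $\mu$ be the law of the label of $\omega$. Each $b^j$ is admissible, so $\Phi(b^j)\le V(\bP_I)\le\Phi(a)+CJ\eps$ by \eqref{eq:near}. Therefore
\[
\EE\big|\ell(b^j(\bm\omega))-\ell(a(\bm\omega))\big|\le2F(b^j)+\Phi(b^j)-\Phi(a)\le2\eps_j+CJ\eps .
\]
It follows that $\ip{|d_j|}{\mu^{\otimes H}}\le6\eps_j+CJ\eps$ for every $j$. Hence $\ip\pi{\mu^{\otimes H}}\le CJ\eps$. Since also $\Phi(b^J)\ge\Phi(a)-\eps$, we obtain
\begin{align}
\label{eq:Umu}
\ip u{\mu^{\otimes H}}\ge V(\bP_I)-CJ\eps .
\end{align}

\paragraph{Step 4 (Extending to the other half of the sample):}
Let $\mathcal Q$ be the set of distributions on $\Sigma$ that can be coupled with $\bP_{I'}$ so that the expectation of $c$ is at most $\rho$. It is a nonempty polytope. For $\nu\in\mathcal Q$, let $\bar\mu=(\mu+\nu)/2$ and
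\begin{align}
\label{eq:g}
g(\sigma)=\sum_{h=1}^H\EE\big[u(\sigma_1,\dots,\sigma_{h-1},\sigma,\sigma_{h+1},\dots,\sigma_H)\big].
\end{align}
In the $h$-th term the labels are independent, with law $\bar\mu$ before position $h$ and law $\mu$ after it. The function $g$ depends continuously on $\nu$. By Kakutani's theorem, we can choose $\nu$ so that it maximizes $\ip g\cdot$ over $\mathcal Q$ for its own $g$.

Replacing one factor at a time gives $\ip u{\mu^{\otimes H}}-\ip u{\bar\mu^{\otimes H}}=\frac12\ip g{\mu-\nu}$. The law of $b^J(\sigma)$ under $\bar\mu$ lies in $\bB^p_\rho(\hat\bP_{2N})$. Hence $\ip u{\bar\mu^{\otimes H}}\le V(\hat\bP_{2N})-\kappa$, where $\kappa:=\ip\pi{\bar\mu^{\otimes H}}$. Together with \eqref{eq:Umu}, this gives
\begin{align}
\label{eq:master}
V(\bP_I)-V(\hat\bP_{2N})\le CJ\eps+\tfrac12\ip g{\mu-\nu}-\kappa .
\end{align}
By linear programming duality, there is $\lambda\ge0$ such that
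\begin{align}
\label{eq:dual}
\ip g\nu=\lambda\rho+\ip\psi{\bP_{I'}},\qquad\text{where }\psi(i):=\max_{\sigma\in\Sigma}\{g(\sigma)-\lambda c(i,\sigma)\}.
\end{align}
The labels of cost zero show that $\psi\ge\min g$. Thus $\lambda\le3H/\rho\le3H\eps^{-p}$.

\paragraph{Step 5 (Estimating the linearized loss):}
Define $\bar\pi(\sigma)$ by \eqref{eq:g} with $\pi$ in place of $u$, and let $\theta=1/(8H2^H)$. Since $\mu,\nu\le2\bar\mu$, both $4\theta\ip{\bar\pi}\mu$ and $4\theta\ip{\bar\pi}\nu$ are at most $\kappa/2$.

Let $\alpha\in[\eps,10H]$ be a power of two. Define $g_\alpha$ by \eqref{eq:g} with two changes. Replace $u$ by $u-\theta\pi$, and replace each expectation by an average over $s=\lceil C\Lambda^2L/\alpha\rceil$ independent draws, using the same draws for all $\sigma$. We claim that, with positive probability,
\begin{align}
\label{eq:est}
g(\sigma)-4\theta\bar\pi(\sigma)-\alpha\le g_\alpha(\sigma)\le g(\sigma)+\alpha\qquad\text{for all }\sigma\in\Sigma.
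\end{align}
To see this, put $w_j=d_j-(\eps/\eps_j)|d_j|$, $\eta_j=\theta\eps/\eps_j$ and $Y_j=w_j-\eta_j|d_j|$. Then $u=\sum_jw_j$ and $u-\theta\pi=\sum_jY_j$. Moreover, $|d_j|\le1$, $|w_j|\le2|d_j|$ and $|Y_j|\le3|d_j|$. Fix $j$, a position $h$ and the label $\sigma$ in that position. The inequalities $e^{y-y^2}\le1+y$ for $|y|\le\frac12$ and $e^y\le1+y+y^2$ for $|y|\le1$ give, respectively,
\[
\EE[e^{\eta_jY_j/4}]\le\exp\Big(\frac{\eta_j}4\EE[w_j]\Big),\qquad
\EE[e^{-\eta_jY_j/4}]\le\exp\Big(-\frac{\eta_j}4\big(\EE[w_j]-4\eta_j\EE|d_j|\big)\Big).
\]
By Markov's inequality, with probability at least $1-2e^{-t}$, the average of $Y_j$ over the $s$ draws lies in
\[
\Big[\EE[w_j]-4\eta_j\EE|d_j|-\frac{4t}{\eta_js},\ \ \EE[w_j]+\frac{4t}{\eta_js}\Big].
\]
This event depends on $\sigma$ only through its $j$-prefix. By \eqref{eq:count}, the choice $t=C\Lambda L\eps/\eps_j$ permits a union bound over all $j$, $h$ and prefixes. It makes $4t/(\eta_js)\le C\Lambda L/s$. Summing over $j$ and $h$ proves \eqref{eq:est}, and we fix draws for which it holds.

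Let $\lambda'=\eps\lfloor\lambda/\eps\rfloor$ and $\psi_\alpha(i)=\max_\sigma\{g_\alpha(\sigma)-\lambda'c(i,\sigma)\}$. By \eqref{eq:est}, for all $i$ and $\sigma$,
\[
\psi_\alpha(i)\le\psi(i)+2\alpha\qquad\text{and}\qquad g(\sigma)-\lambda c(i,\sigma)\le\psi_\alpha(i)+4\theta\bar\pi(\sigma)+\alpha .
\]
Integrate the second inequality against the coupling of $\bP_I$ and $\mu$, whose cost is at most $\rho-\gamma/2$, and against a feasible coupling of $\bP_{I'}$ and $\nu$. Using \eqref{eq:dual}, we get
\[
\ip g\mu\le\lambda\Big(\rho-\frac\gamma2\Big)+\ip{\psi_\alpha}{\bP_I}+\frac\kappa2+\alpha,\qquad
\ip\psi{\bP_{I'}}\le\ip{\psi_\alpha}{\bP_{I'}}+\frac\kappa2+\alpha .
\]
Write $\|\cdot\|_I$ and $\|\cdot\|_{I'}$ for the $L^1$ norms under $\bP_I$ and $\bP_{I'}$. Combining these bounds with $\psi_\alpha\le\psi+2\alpha$ yields
\begin{align}
\ip g{\mu-\nu}&\le\ip{\psi_\alpha}{\bP_I-\bP_{I'}}-\frac{\lambda\gamma}2+\frac\kappa2+3\alpha,\label{eq:offset}\\
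\|\psi_\alpha-\psi\|_{I'}&\le5\alpha+\frac\kappa2 .\label{eq:L1}
\end{align}
Finally, $\psi_\alpha$ varies over $[2N]$ by at most $B:=\min\{\lambda,5H\}$. Indeed, $\psi_\alpha\le\max g_\alpha\le H$, while $\psi_\alpha\ge\max g_\alpha-\lambda$ because $c\le1$, and $\psi_\alpha\ge\min g_\alpha\ge-4H$ because of the labels of cost zero.

\paragraph{Step 6 (Chaining):}
Given $L$ and $\alpha$, the function $\psi_\alpha$ is determined by a dictionary, at most $H^2s$ labels, and $\lambda'$. By \eqref{eq:count}, the functions $\psi_\alpha-\min\psi_\alpha$ and $\psi_\alpha-\psi_{2\alpha}$ therefore belong to a family $\mathcal F(L,\alpha)$ that \emph{does not depend on $I$} and satisfies $\log|\mathcal F(L,\alpha)|\le C\Lambda^3L^2/\alpha$.

For a fixed $\Delta:[2N]\to\RR$, Hoeffding's inequality over the coins shows that, with probability at least $1-2e^{-t}$, both $\ip\Delta{\bP_I-\bP_{I'}}$ and $\|\Delta\|_I-\|\Delta\|_{I'}$ are at most
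\[
\sqrt{4t\|\Delta\|_\infty(\|\Delta\|_I+\|\Delta\|_{I'})/N}.
\]
The second of these bounds implies $\|\Delta\|_I\le3\|\Delta\|_{I'}+4t\|\Delta\|_\infty/N$. The first then becomes
\begin{align}
\label{eq:dev}
\ip\Delta{\bP_I-\bP_{I'}}\le4\sqrt{\frac{t\|\Delta\|_\infty\|\Delta\|_{I'}}N}+\frac{4t\|\Delta\|_\infty}N .
\end{align}
There are at most $C\Lambda^2$ pairs $(L,\alpha)$. With probability at least $1-1/N$, inequality \eqref{eq:dev} thus holds with $t=C\Lambda^3L^2/\alpha$ for all such pairs and all $\Delta\in\mathcal F(L,\alpha)$. We work on this event. For our value of $L$, \eqref{eq:L} gives $t/N\le C\eps\bar\gamma/(C_0\alpha)$.

Let $\alpha_0$ be the largest power of two not exceeding $\max\{\eps,\kappa/4\}$. Then $\alpha_0\ge\max\{\eps,\kappa/8\}$. We claim that
\begin{align}
\label{eq:chain}
\ip{\psi_{\alpha_0}}{\bP_I-\bP_{I'}}\le\alpha_0+\frac{\lambda\gamma}2+CJ^2\eps .
\end{align}
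This is immediate if $B\le\alpha_0$. Otherwise, let $\alpha_1$ be the power of two in $[B,2B)$. Up to an additive constant, $\psi_{\alpha_0}$ is the sum of $\Delta_{\alpha_1}=\psi_{\alpha_1}-\min\psi_{\alpha_1}$ and of $\Delta_\alpha=\psi_\alpha-\psi_{2\alpha}$ over the powers of two $\alpha\in[\alpha_0,\alpha_1)$. Each term has $\|\Delta_\alpha\|_{I'}\le27\alpha$, by \eqref{eq:L1} or, for $\alpha=\alpha_1$, because $B\le\alpha_1$. Each also varies by at most $2B$, so $\|\Delta_\alpha\|_\infty\le2B+27\alpha\le CB$. Summing \eqref{eq:dev} over these at most $CJ$ scales gives
\[
\ip{\psi_{\alpha_0}}{\bP_I-\bP_{I'}}\le CJ\sqrt{\frac{B\bar\gamma\eps}{C_0}}+\frac{CB\bar\gamma}{C_0}\le CJ^2\eps+\frac{C'B\bar\gamma}{C_0},
\]
where $C'$ depends only on $H$ and $p$. Since $B\bar\gamma\le\lambda\gamma+5H\eps$, choosing $C_0\ge2C'$ proves \eqref{eq:chain}.

Substituting \eqref{eq:chain} into \eqref{eq:offset} gives $\ip g{\mu-\nu}\le\kappa/2+4\alpha_0+CJ^2\eps\le2\kappa+CJ^2\eps$. Now \eqref{eq:master} yields \eqref{eq:goal}.
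\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
By parts (iii) and (iv) of Lemma~\ref{lem:basic}, it remains to bound $\EE[V(\hat\bP_N)]$ from above when $H,K\ge2$. Since $\cZ$ is compact, $\EE[\W_p(\hat\bP_M,\bP^\star)]\to0$ as $M\to\infty$. Hence $\EE[V(\hat\bP_M)]\to V(\bP^\star)$ by Lemma~\ref{lem:basic}\,(i). Summing Lemma~\ref{lem:double} over the sample sizes $2^jN$ gives
\[
\EE[V(\hat\bP_N)]-V(\bP^\star)\le C\sum_{j\ge0}\log^3(eK2^jN)\,(2^jN)^{-\beta}\le C\log^3(eKN)\,N^{-\beta}.
\]
Undoing the normalization restores the factor $G_\cZ D_\cZ$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
Take a $(D_\cX/T)$-net of $\cX$ with at most $(1+2T)^n$ points. By Lemma~\ref{lem:basic}\,(ii), McDiarmid's inequality applies to $V(x,\hat\bP_t)$ at each net point and each $t\le T$. Moreover, $V(\cdot,\bP)$ is $G_\cX$-Lipschitz for every $\bP$. Proposition~\ref{prop:bias} and a union bound show that, with probability at least $1-\tau$, for all $t\le T$,
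\[
\sup_{x\in\cX}\big|V(x,\hat\bP_t)-V(x,\bP^\star)\big|\le C\,G_\cZ D_\cZ\left(\cE_t+\sqrt{\frac{n\log(2T/\tau)}t}\right)+\frac{2G_\cX D_\cX}T .
\]
Insert this into Lemma~\ref{lem:decomp}, and use $\frac1T\sum_{t\le T}t^{-b}\le2T^{-b}$ for $0<b\le\frac12$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
We build a problem with $H=2$ and $\rho=1$, and rescale it at the end. For larger $H$ the loss ignores the other draws, and for larger $m$ we pad with zeros. Let $L=\max\{L_0,\lceil T^{2/5}\rceil\}$, where $L_0$ is a large absolute constant. Put $d=64L$, $S=\lceil4\sqrt d\rceil$ and $R=1000$.

\paragraph{Step 1 (A game):}
A \emph{question} is a tuple $\xi=(s,u,v,y,j)\in[S]\times\FF_2^L\times\FF_2^L\times\FF_2\times[d]$. An \emph{answer} is a pair $\theta=(a,b)\in\FF_2^L\times\FF_2^L$. Answers $\theta,\theta'$ to questions $\xi,\xi'$ \emph{pass} if $s\ne s'$, or if
\[
u^\top b=y\qquad\text{and}\qquad u'^\top b=a'^\top v .
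\]
Otherwise they \emph{fail}. Let $\bP_0$ be the uniform distribution on questions. For a list $M=(M_1,\dots,M_S)$ of matrices in $\FF_2^{L\times L}$, let $\bP_M$ be uniform on the questions with $y=u^\top M_sv$. Under $\bP_M$, the answers $(M_s^\top u,M_sv)$ always pass.

Now let $(\xi,\theta)$ and $(\xi',\theta')$ be independent, with $\xi,\xi'\sim\bP_0$ and arbitrary randomized answers. We claim that
\begin{align}
\label{eq:sound}
\Pr(\text{fail})\ge\frac1{4S}.
\end{align}
Condition on $s=s'$, and draw the first answer for both values of $y$, obtaining vectors $b_0$ and $b_1$. If both answers pass against $(\xi',\theta')$, then $b_0\ne b_1$ and $u'^\top(b_0-b_1)=0$. This has probability at most $1/2$, because $u'$ is uniform and independent of $(b_0,b_1)$. Since $y$ is a fair coin, the conditional failure probability is at least $1/4$. This proves \eqref{eq:sound}.

\paragraph{Step 2 (The two cases are hard to distinguish):}
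The density of $\bP_M$ with respect to $\bP_0$ is $1+(-1)^{y+u^\top M_sv}$. For any matrix $A$, we have $\EE_{u,v}[(-1)^{u^\top Av}]=2^{-\operatorname{rank}A}$. Let $M,M'$ and $A\in\FF_2^{L\times L}$ be independent and uniform. Then
\[
1+\chi^2\big(\EE_M[\bP_M^{\otimes T}]\,\big\|\,\bP_0^{\otimes T}\big)
=\EE\Big[\Big(1+\frac1S\sum_{s=1}^S2^{-\operatorname{rank}(M_s-M'_s)}\Big)^T\Big]
\le\Big(\EE\Big[\exp\Big(\frac TS\,2^{-\operatorname{rank}A}\Big)\Big]\Big)^S .
\]
We have $T/S\le L^2/32$. A matrix of rank at most $L/4$ is a product of two matrices with at most $L^2/4$ entries each, so $\Pr(\operatorname{rank}A\le L/4)\le2^{-L^2/2}$. The right-hand side is therefore at most
\[
\big(\exp(L^22^{-L/4})+2^{-L^2/2}e^{L^2/32}\big)^S,
\]
which tends to $1$ as $L\to\infty$. For large $L_0$, the total variation distance between $\EE_M[\bP_M^{\otimes T}]$ and $\bP_0^{\otimes T}$ is at most $1/2$.

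\paragraph{Step 3 (A loss with two concave pieces):}
Two random vectors in $\{\pm d^{-1/2}\}^d$ have inner product above $1/2$ with probability at most $e^{-d/8}$. This set thus contains $2^{4L}$ unit vectors with pairwise inner products at most $1/2$. Among them, choose distinct vectors $q_\xi$ for the questions, which is possible for large $L_0$, and distinct vectors $w_\theta$ for the answers. Let
\[
W=\operatorname{conv}(\{0\}\cup\{w_\theta\}),\qquad\cZ=\operatorname{conv}\{Rq_\xi\}\times W\subseteq\RR^{2d}.
\]
We identify the question $\xi$ with the point $(Rq_\xi,0)$. For $w,w'\in W$, define the convex penalties
\[
F^\pm_{\xi\xi'}(w,w')=\Big(\frac1{\sqrt d}\mp w_{j'}\Big)+\max_{(\theta,\theta')\text{ failing at }(\xi,\xi')}\Big(w^\top w_\theta+w'^\top w_{\theta'}-\frac32\Big)_+ .
\]
Here $w_{j'}$ is the coordinate of $w$ named by $\xi'$, and an empty maximum is $0$. These penalties lie between $0$ and $B_{\xi\xi'}:=2/\sqrt d+\frac12\mathbf 1\{s=s'\}$.

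The affine function $t_\xi(q)=2(1-q^\top q_\xi/R)$ is nonnegative on $\operatorname{conv}\{Rq_\xi\}$. It vanishes at $Rq_\xi$, is at least $1$ at the other questions, and satisfies $t_\xi(q)\le2\|q-Rq_\xi\|/R$. For $z=(q,w)$ and $z'=(q',w')$, set
\[
\varphi_\pm(z,z')=-\max_{\xi,\xi'}\Big(F^\pm_{\xi\xi'}(w,w')-B_{\xi\xi'}\big(t_\xi(q)+t_{\xi'}(q')\big)\Big)_+,\qquad\varphi=\max\{\varphi_+,\varphi_-\}.
\]
Both pieces are concave and $3$-Lipschitz, with values in $[-1,0]$. At $q=Rq_\xi$ and $q'=Rq_{\xi'}$, they equal $-F^\pm_{\xi\xi'}(w,w')$. Let $v(\bP)$ be the maximum of $\ip\varphi{\bQ^{\otimes2}}$ over $\bQ\in\bB^p_1(\bP)$.

\paragraph{Step 4 (The worst-case values differ):}
Under $\bP_M$, move $(Rq_\xi,0)$ to $(Rq_\xi,w_\theta)$ with $\theta=(M_s^\top u,M_sv)$. Every point moves a distance $1$, and all pairs pass. The maximum in $F^\pm_{\xi\xi'}$ then vanishes, because a failing pair differs from the actual pair in at least one answer. One choice of sign makes the first term vanish too. Hence $v(\bP_M)=0$.

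Under $\bP_0$, consider any feasible plan, and let $(\xi,q,w)$ and $(\xi',q',w')$ be independent draws from it. Let $\theta$ maximize $w^\top w_\theta$, put $e=1-w^\top w_\theta\ge0$, and define $\theta'$ and $e'$ likewise. Since $w\in W$, we have $\|w\|^2\le w^\top w_\theta$, so $e\le2(1-\|w\|)$. The coordinate $j'$ is uniform and independent of $w$. Therefore
\[
\EE\Big[\frac1{\sqrt d}-|w_{j'}|\Big]\ge\frac{\EE[1-\|w\|]}{\sqrt d}\ge\frac{2\,\EE[e]}S .
\]
The maximum in $F^\pm_{\xi\xi'}$ is at least $\frac12\mathbf 1\{\text{fail}\}-\mathbf 1\{s=s'\}(e+e')$. By \eqref{eq:sound}, its expectation is at least $1/(8S)-2\EE[e]/S$. Adding the two bounds gives $\EE[\min_\pm F^\pm_{\xi\xi'}(w,w')]\ge1/(8S)$.

Feasibility implies $\EE\|q-Rq_\xi\|\le1$. The average of $B_{\xi\xi'}$ over either question is $2/\sqrt d+1/(2S)\le11/S$. Keeping only the term of the two source questions in the definition of $\varphi_\pm$, we conclude that
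\[
v(\bP_0)\le-\frac1{8S}+\frac{44}{RS}\le-\Delta,\qquad\text{where }\Delta:=\frac1{16S}.
\]

\paragraph{Step 5 (From values to decisions):}
For $x\in[0,1]$, let $\ell(x,z,z')=x\varphi(z,z')-(1-x)\Delta/2$. This is a maximum of two pieces that are affine in $x$ and concave in $(z,z')$. By Step~4, $\Gap(x)=x\Delta/2$ under every $\bP_M$, and $\Gap(x)\ge(1-x)\Delta/2$ under $\bP_0$. By Step~2, the expected gap of any $\hat x$ under $\bP_0$ and its average expected gap under $\bP_M$ sum to at least $\Delta/4$. One of these distributions therefore has $\EE[\Gap(\hat x)]\ge\Delta/8$. This is at least an absolute constant times $T^{-1/5}$.

Finally, let $r=\rho^{1/p}\le1/2002$. Replace $\cZ$ by $r\cZ$ and the loss by $\frac r3\ell(x,z/r,z'/r)$. The radius becomes $\rho$, the constants $D_\cZ$, $G_\cZ$ and $G_\cX$ can be taken to be $1$, and every gap is multiplied by $r/3$. The dimension is $2d=128L\le c_2T^{2/5}$. \qed

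\subsection{Proof of Corollary~\ref{cor:minimax}}
Since $\Gap\le G_\cX D_\cX=1$, Theorem~\ref{thm:upper} with $\tau=\delta=1/(2T)$ gives both upper bounds in expectation. Theorem~\ref{thm:lower} gives the lower bound for $H,K\ge2$, after repeating pieces and embedding $[0,1]$ in $\RR^n$.

For the remaining lower bound, take $\cX=\cZ=[0,1]$ and $\ell(x,\bm z)=x(z_1-\frac14-\rho^{1/p})$. If $\bP^\star$ is supported on $\{0,\frac12\}$, a translation by $\rho^{1/p}$ is a worst case, so $V(x,\bP^\star)=x(\EE_{\bP^\star}[z]-\frac14)$. Consider the two distributions that give the point $\frac12$ probability $\frac12\pm\frac1{8\sqrt T}$. By Pinsker's inequality, their $T$-fold products are within total variation distance $1/2$. The argument in Step~5 of the preceding proof then gives an expected gap of order at least $T^{-1/2}$. \qed

\end{document}
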